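# A Short Convergence Proof for Riemannian Subgradient Methods over Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Deng, Qu, Zhu and So proved that Riemannian subgradient, incremental and stochastic subgradient methods have iteration complexity $O(\varepsilon^{-4})$ for weakly convex minimization over the Stiefel manifold. They also proved that the first two methods converge linearly near weak sharp minima. We give a simpler proof of these results, under the same hypotheses and with constants at least as good. If distances are weighted by two symmetric matrices that already occur in the update, then one step of the method obeys an exact identity, proved by expanding a square twice. This identity replaces both geometric ingredients of the original analysis, and all the convergence theorems follow from one recursion.

**Key words:** Stiefel manifold, weak convexity, polar retraction, iteration complexity, linear convergence.

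## 1 Introduction

Let $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I\}$. This paper concerns the problem

$$
\text{minimize}\quad f(X)=\frac1m\sum_{i=1}^m f_i(X)\qquad\text{subject to}\quad X\in \mathrm{St}(n,r). \tag{1}
$$

Each $f_i:\mathbb R^{n\times r}\to\mathbb R$ is $\tau$-weakly convex, meaning that $f_i+\frac\tau2\|\cdot\|_F^2$ is convex, and is $L$-Lipschitz on a neighborhood of $\mathrm{St}(n,r)$, where $L>0$.

### 1.1 Motivations

Problem (1) models robust subspace recovery and orthogonal dictionary learning. Li et al. [1, 2] obtained convergence rates for subgradient methods on it by studying the two halves of a step separately. A *Riemannian subgradient inequality* controls the move along the tangent space, and a nonexpansiveness lemma controls the return to the manifold. We show that it is easier to compute the whole step at once.

### 1.2 Main contributions

We reprove all four theorems of [1], with two simplifications.

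- **One identity supplies the geometry.** Lemma 1 relates consecutive iterates directly to the *Euclidean* subgradient. The convergence proofs need neither the Riemannian subgradient inequality nor any property of nearest-point projections. That inequality, [1, Theorem 1], is a by-product (Theorem 1(b)).
- **One recursion supplies the rates.** Proposition 1 replaces the three recursions in [1, Propositions 1–3]. Comparing with a proximal point gives the complexity bounds [1, Theorems 2 and 3] (Section 4). Comparing with a nearest minimizer gives the linear rate [1, Theorem 4] (Section 5).

Like these four theorems, our results concern the Stiefel manifold with the polar retraction. We do not treat the extensions outlined in [1, Section 6].

### 1.3 Connections with prior arts

**Analysis through the convex hull.** The closest work is [1] and its journal version [2], which contains the simplest earlier proof known to us. Its nonexpansiveness lemma uses the convex hull of $\mathrm{St}(n,r)$, a singular value decomposition, the Hoffman–Wielandt theorem and the nonexpansiveness of convex projections. None of these is used here. The one-step estimate (9) below appears, in deterministic form, in [1, (31) and (47)]. Our contribution is its derivation.

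**Analysis through proximal smoothness.** Davis, Drusvyatskiy and Shi [3] independently obtained the $O(\varepsilon^{-4})$ bound for stochastic methods over proximally smooth sets. Their more general argument uses a uniform normal inequality and a three-point inequality for the subproblems. The decentralized analysis in [4] combines such tools with the two geometric results of [2]. The recent paper [5] proves rates of the same order for a retraction-free method, with a different stationary measure.

**Ideas taken from earlier work.** Formula (7) is the matrix identity in [2, (3.6)] paired with a symmetric matrix. There it serves to prove the subgradient inequality, and our proof of Theorem 1(b) only condenses that argument. Jiang, Ma, So and Zhang [6, Lemma A.2] bound the length of a polar step by a related trace computation. What we have not seen elsewhere is the use of (7) at both ends of a step, with different weights.

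The remaining techniques are standard. The Moreau envelope argument is due to Davis and Drusvyatskiy [7]. Summing over a pass follows [8, 9] and [1]. The induction for geometric stepsizes comes from [10, 11].

### 1.4 Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|\cdot\|$ for the Frobenius norm. Also, $\operatorname{sym}(A)=(A+A^\top)/2$, and $\preceq$ is the semidefinite order. Throughout,

$$
\kappa=L+\tau,\qquad \kappa_m=\Big(2-\frac1m\Big)\kappa,\qquad C(m)=2\sum_{j=0}^{m-1}j^2=\frac{(m-1)m(2m-1)}3 .
$$

The constants of [1] are quoted as its proofs produce them; see (36)–(38) and (52)–(53) there.

## 2 Preliminaries and Algorithms

### 2.1 Optimization over Stiefel manifold

**Subgradients.** Let $h$ satisfy the assumptions made on the $f_i$. For $X\in\mathrm{St}(n,r)$ and $G\in\partial h(X)$,

$$
h(Y)\ge h(X)+\langle G,Y-X\rangle-\frac\tau2\|Y-X\|^2\qquad\text{for all }Y\in\mathbb R^{n\times r}. \tag{2}
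$$

This is the subgradient inequality for the convex function $h+\frac\tau2\|\cdot\|^2$. Taking $Y=X+tG$ and letting $t\downarrow0$ shows that $\|G\|\le L$.

A matrix $V$ is *tangent* at $X$ if $\operatorname{sym}(X^\top V)=0$. In that case $\langle V,X\rangle=0$. The Riemannian subgradients are the tangent parts of the Euclidean ones:

$$
\partial_Rh(X)=\{\,G-XS:\ G\in\partial h(X),\ S=\operatorname{sym}(X^\top G)\,\}. \tag{3}
$$

The algorithms are specified through (3), which agrees with the intrinsic definition by [12, Theorem 5.1]. The matrix $S$ in (3) satisfies $S\preceq LI$, because $u^\top Su=\langle Xu,Gu\rangle\le L$ for every unit vector $u$.

**Retraction.** For $V$ tangent at $X$ and $\gamma>0$, we have $(X-\gamma V)^\top(X-\gamma V)=I+\gamma^2V^\top V$. The polar retraction $X^+=\operatorname{Retr}_X(-\gamma V)$ is the point of $\mathrm{St}(n,r)$ defined by

$$
X^+P=X-\gamma V,\qquad P=(I+\gamma^2V^\top V)^{1/2}\succeq I. \tag{4}
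$$

### 2.2 A family of Riemannian subgradient methods

Fix $X_0\in\mathrm{St}(n,r)$ and stepsizes $\gamma_k>0$. Iteration $k$ is the pass

$$
X_{k,0}=X_k,\qquad X_{k,j+1}=\operatorname{Retr}_{X_{k,j}}(-\gamma_kV_{k,j})\quad(0\le j<m),\qquad X_{k+1}=X_{k,m}. \tag{5}
$$

The direction $V_{k,j}$ is tangent at $X_{k,j}$ and may be random. Conditionally on the preceding steps, it satisfies

$$
\mathbb E\,V_{k,j}\in\partial_Rf_{j+1}(X_{k,j}),\qquad \mathbb E\|V_{k,j}\|^2\le L^2. \tag{6}
$$

This scheme contains the three methods of [1].

- The *incremental subgradient method* takes deterministic $V_{k,j}\in\partial_Rf_{j+1}(X_{k,j})$. The norm bound holds because $G-XS$ is orthogonal to $XS$ in (3).
- The *subgradient method* is the deterministic case with $m=1$ and $f_1=f$.
- The *stochastic subgradient method* is the random case with $m=1$ and $f_1=f$. Here $f$ may be an expectation $\mathbb E_\zeta\, g(\cdot,\zeta)$, and (6) is the oracle assumption of [1, Section 4.3].

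For the first two methods, all expectations below can be deleted.

## 3 A One-Step Identity over Stiefel Manifold

When $V=G-XS$, the update (4) reads

$$
X^+P=X(I+\gamma S)-\gamma G .
$$

Each side contains a feasible point multiplied by a symmetric matrix. We use these two matrices as weights.

For symmetric $A\in\mathbb R^{r\times r}$, put $q_A(Z)=\operatorname{tr}(ZAZ^\top)$. Then $q_I=\|\cdot\|^2$, and $A\preceq B$ implies $q_A\le q_B$. For $X,Y\in\mathrm{St}(n,r)$, expanding the square gives

$$
q_A(X-Y)=2\operatorname{tr}A-2\langle XA,Y\rangle . \tag{7}
$$

**Lemma 1.** *Let $X,Y\in\mathrm{St}(n,r)$, let $V$ be tangent at $X$, and let $X^+,P$ be given by (4). For every symmetric $S$,*

$$
q_P(X^+-Y)=q_{I+\gamma S}(X-Y)+2\gamma\langle V+XS,\,Y-X\rangle+2\operatorname{tr}(P-I). \tag{8}
$$

*Proof of Lemma 1.* Apply (7) at $X^+$ and at $X$, and subtract. Since $X(I+\gamma S)-X^+P=\gamma(V+XS)$, we get

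$$
q_P(X^+-Y)-q_{I+\gamma S}(X-Y)=2\operatorname{tr}(P-I)-2\gamma\operatorname{tr}S+2\gamma\langle V+XS,Y\rangle .
$$

Finally, $\operatorname{tr}S=\langle V+XS,X\rangle$. ∎

**Theorem 1.** *Let $h$ be $\tau$-weakly convex and $L$-Lipschitz on a neighborhood of $\mathrm{St}(n,r)$, and let $X,Y\in\mathrm{St}(n,r)$.*

*(a) Let $V$ be a random tangent vector at $X$ with $\mathbb EV\in\partial_Rh(X)$ and $\mathbb E\|V\|^2\le L^2$. For every $\gamma>0$, the point $X^+=\operatorname{Retr}_X(-\gamma V)$ satisfies*

$$
\mathbb E\|X^+-Y\|^2\le(1+\gamma\kappa)\|X-Y\|^2-2\gamma\big(h(X)-h(Y)\big)+\gamma^2L^2. \tag{9}
$$

*(b) For every $V\in\partial_Rh(X)$,*

$$
h(Y)\ge h(X)+\langle V,Y-X\rangle-\frac{\tau+L}2\|Y-X\|^2 .
$$

*Proof of Theorem 1.* (a) Write $\mathbb EV=G-XS$ as in (3), and use this $S$ in (8). We have $P\succeq I$ and $S\preceq LI$. Since $(P-I)^2\succeq0$, we also have $2\operatorname{tr}(P-I)\le\operatorname{tr}(P^2-I)=\gamma^2\|V\|^2$. Hence

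$$
\|X^+-Y\|^2\le(1+\gamma L)\|X-Y\|^2+2\gamma\langle V+XS,Y-X\rangle+\gamma^2\|V\|^2 .
$$

Take expectations, note that $\mathbb E(V+XS)=G$, and apply (2).

(b) Write $V=G-XS$ as in (3). By (7),

$$
\langle G-V,Y-X\rangle=-\tfrac12q_S(X-Y)\ge-\tfrac L2\|X-Y\|^2 .
$$

Substitute this into (2). ∎

Only part (a) is used below. We now sum it over a pass. Let $\mathbb E_k$ denote expectation given the history up to $X_k$, and set

$$
R_k=\gamma_k^2L^2\big(m^2+C(m)\kappa\gamma_k\big).
$$

**Proposition 1.** *The iterates (5)–(6) satisfy*

$$
\mathbb E_k\|X_{k,j}-X_k\|^2\le(j\gamma_kL)^2\qquad(0\le j\le m). \tag{10}
$$

*Moreover, for every $Y\in\mathrm{St}(n,r)$, which may depend on the history up to $X_k$,*

$$
\mathbb E_k\|X_{k+1}-Y\|^2\le(1+m\gamma_k\kappa_m)\|X_k-Y\|^2-2m\gamma_k\big(f(X_k)-f(Y)\big)+R_k. \tag{11}
$$

*Proof of Proposition 1.* Write $\gamma=\gamma_k$. Taking $Y=X$ in (9) shows that each inner step has root mean square length at most $\gamma L$. The triangle inequality in $L^2$ gives (10).

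Put $a_j=\mathbb E_k\|X_{k,j}-Y\|^2$. By (10) and Lipschitz continuity, $\mathbb E_kf_{j+1}(X_{k,j})\ge f_{j+1}(X_k)-j\gamma L^2$. So (9), applied conditionally with $h=f_{j+1}$, yields

$$
a_{j+1}-a_j\le\gamma\kappa a_j-2\gamma\big(f_{j+1}(X_k)-f_{j+1}(Y)\big)+(2j+1)\gamma^2L^2 .
$$

For $j\ge1$, (10) also gives $a_j\le2a_0+2(j\gamma L)^2$, and therefore

$$
\sum_{j=0}^{m-1}a_j\le(2m-1)a_0+C(m)\gamma^2L^2 .
$$

Summing the bound on $a_{j+1}-a_j$ over $0\le j<m$ and using $\sum_{j<m}(2j+1)=m^2$ proves (11). ∎

## 4 Global Convergence

### 4.1 Surrogate stationary measure

For $\lambda>0$ and $X\in\mathrm{St}(n,r)$, the Moreau envelope and the stationary measure of [1] are

$$
f_\lambda(X)=\min_{Y\in\mathrm{St}(n,r)}\Big\{f(Y)+\frac1{2\lambda}\|Y-X\|^2\Big\},\qquad \Theta(X)=\frac1\lambda\|P_{\lambda f}(X)-X\|,
$$

where $P_{\lambda f}(X)$ attains the minimum. The minimizers form a nonempty compact set. We take one farthest from $X$, so our bounds also hold for every other choice. Put $\Delta=f_\lambda(X_0)-\min f_\lambda$.

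### 4.2 Iteration complexity

**Theorem 2.** *Let $\{X_k\}$ be generated by (5)–(6) from any $X_0\in\mathrm{St}(n,r)$. Let $0<\lambda<1/\kappa_m$, and set $K=\frac{L^2}{\lambda}\big(1+\frac{\kappa C(m)}{m^3}\big)$.*

*(a) If $\gamma_k=\frac1{m\sqrt{T+1}}$, then*

$$
\frac1{T+1}\sum_{k=0}^T\mathbb E\,\Theta^2(X_k)\le\frac{2\Delta+K}{(1-\lambda\kappa_m)\sqrt{T+1}} .
$$

*(b) If $\gamma_k=\frac1{m\sqrt{k+1}}$, then*

$$
\min_{0\le k\le T}\mathbb E\,\Theta^2(X_k)\le\frac{2\Delta+K\,(1+\ln(T+1))}{(1-\lambda\kappa_m)\sqrt{T+1}} .
$$

*Proof of Theorem 2.* Take $Y=P_{\lambda f}(X_k)$. Then $\|X_k-Y\|=\lambda\Theta(X_k)$, and $f_\lambda(X_k)\le f(X_k)$ says that $f(X_k)-f(Y)\ge\frac\lambda2\Theta^2(X_k)$. The point $Y$ is also a candidate in the minimum defining $f_\lambda(X_{k+1})$. Thus (11) gives

$$
\begin{aligned}
2\,\mathbb E_kf_\lambda(X_{k+1})-2f_\lambda(X_k)
&\le\frac1\lambda\Big(\mathbb E_k\|X_{k+1}-Y\|^2-\|X_k-Y\|^2\Big)\\
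&\le-(1-\lambda\kappa_m)\,m\gamma_k\,\Theta^2(X_k)+\frac{R_k}\lambda .
\end{aligned}
$$

In both cases $m\gamma_k\le1$, so $R_k/\lambda\le K(m\gamma_k)^2$. Taking expectations and summing,

$$
(1-\lambda\kappa_m)\sum_{k=0}^Tm\gamma_k\,\mathbb E\,\Theta^2(X_k)\le2\Delta+K\sum_{k=0}^T(m\gamma_k)^2 .
$$

Part (a) follows by substitution. For (b), use $\sum_{k=0}^T(k+1)^{-1/2}\ge\sqrt{T+1}$ and $\sum_{k=0}^T(k+1)^{-1}\le1+\ln(T+1)$. ∎

With $\lambda=1/(4\kappa)$, part (a) gives $\min_k\mathbb E\,\Theta(X_k)\le\varepsilon$ after $O(\varepsilon^{-4})$ iterations.

For the deterministic methods, Theorem 2 contains [1, Theorem 2], which has $2\kappa$ in place of the smaller constant $\kappa_m$.

For $m=1$ we have $\kappa_1=L+\tau$ and $K=L^2/\lambda$. Part (a) is then the bound of [1, Theorem 3] on $\mathbb E\,\Theta^2(X_{\bar k})$, with $\bar k$ uniform on $\{0,\dots,T\}$. This is the range over which the proof in [1] averages. The range $\{1,\dots,T\}$ printed in its statement costs a factor $(T+1)/T$ in either argument.

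## 5 Local Linear Convergence for Sharp Functions

### 5.1 Sharpness: Weak sharp minima

**Definition 1.** A nonempty closed set $\mathcal X\subseteq\mathrm{St}(n,r)$ is a set of *weak sharp minima* of $f$, with parameters $\alpha,\rho>0$, if

$$
f(X)-f(Y)\ge\alpha\operatorname{dist}(X,\mathcal X)
$$

whenever $Y\in\mathcal X$, $X\in\mathrm{St}(n,r)$ and $\operatorname{dist}(X,\mathcal X)<\rho$.

### 5.2 Linear convergence result

Write $\delta_k=\operatorname{dist}(X_k,\mathcal X)$ and $d(m)=m^2+C(m)/m=\frac53m^2-m+\frac13$.

**Theorem 3.** *Let $\mathcal X$ be as in Definition 1. Let $\{X_k\}$ be generated by the subgradient or incremental subgradient method, with $\delta_0<\min\{\alpha/\kappa,\rho\}$. Choose $e_0\in(0,\alpha/\kappa)$ with $\delta_0\le e_0\le\rho$, and put $\mu=\alpha-\kappa e_0$. Suppose that $\gamma_k=\beta^k\gamma_0$, where*

$$
0<\gamma_0<\min\Big\{\frac{2m\mu e_0}{d(m)L^2},\ \frac{e_0}{2m\mu}\Big\},\qquad
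1>\beta\ge\beta_{\min}:=\sqrt{1-\frac{2m\mu\gamma_0}{e_0}+\frac{d(m)L^2\gamma_0^2}{e_0^2}} .
$$

*Then $\delta_k<\rho$ and $\delta_k\le\beta^ke_0$ for all $k\ge0$.*

The choice $e_0=\min\{\max\{\delta_0,\frac{\alpha}{2\kappa}\},\rho\}$ is admissible and gives [1, Theorem 4].

*Proof of Theorem 3.* The first bound on $\gamma_0$ makes the radicand smaller than $1$, and the second makes it positive. So $\beta_{\min}\in(0,1)$.

Both assertions hold for $k=0$. Assume that they hold for $k$. We first show that

$$
\delta_{k+1}^2\le\delta_k(\delta_k-2m\mu\gamma_k)+d(m)L^2\gamma_k^2 . \tag{12}
$$

If $\delta_k=0$, this follows from (10), since $d(m)\ge m^2$. Otherwise, let $Y\in\mathcal X$ be nearest to $X_k$. Then $\alpha\delta_k\le f(X_k)-f(Y)\le L\delta_k$, so $\alpha\le L$. Since $\mu+\kappa e_0=\alpha$, the first bound on $\gamma_0$ gives

$$
m\kappa\gamma_k\le\frac{2\mu\kappa e_0}{L^2}\le\frac{\alpha^2}{2L^2}<1 .
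$$

Hence $R_k\le d(m)L^2\gamma_k^2$. Now (12) follows from (11), sharpness, and $\kappa_m\delta_k\le2\kappa e_0$.

By the induction hypothesis, $0\le\delta_k\le\beta^ke_0$ and $\delta_k-2m\mu\gamma_k\le\beta^k(e_0-2m\mu\gamma_0)$. The last quantity is positive, so (12) yields

$$
\delta_{k+1}^2\le\beta^{2k}\big[e_0(e_0-2m\mu\gamma_0)+d(m)L^2\gamma_0^2\big]=\beta^{2k}\beta_{\min}^2e_0^2 .
$$

Therefore $\delta_{k+1}\le\beta^{k+1}e_0<\rho$. ∎

## 6 Conclusion

A Riemannian subgradient step on the Stiefel manifold can be written as $X^+P=X(I+\gamma S)-\gamma G$. Weighting distances by $P$ and $I+\gamma S$ turns this equation into the exact identity (8). The effect of the constraint is then controlled by the elementary bounds $I\preceq P\preceq\frac12(I+P^2)$ and $S\preceq LI$. The standard Euclidean arguments give the global and local rates of [1] with no loss in the constants.
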